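\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TS}{\mathrm{TS}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\begin{document}

\title{Finite State Mean Field Games with Common Shocks of Rank Two:\\ Equilibria on Arbitrary Time Horizons}
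\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite state mean field games with common shocks of Neumann and Seifried, who proved existence of equilibria for Lipschitz coefficients, finitely many shocks and a short time horizon.
We show that an equilibrium adapted to the shocks exists on every finite horizon, also with an unbounded number of shocks, if the reduced-form coefficients are bounded and continuous and the matrices by which shocks relocate the agents have rank at most two.
The rank condition holds in all two-state games and in the corruption model with random audits.
It is sharp: for every stochastic matrix of higher rank there is a one-shock game, Lipschitz in the distribution and measurable in time, that has no equilibrium.
For arbitrary rank we prove existence when the number of shocks is finite and the continuation games have totally disconnected sets of equilibrium values.
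For Lipschitz coefficients we also prove unique solvability of the equilibrium system on a short horizon that does not depend on the number of shocks.
\end{abstract}

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}, describe strategic interaction in a continuum of agents.
When all randomness is idiosyncratic, an equilibrium is a deterministic flow of distributions.
Such flows range over a compact set, so a fixed point theorem gives existence on any finite horizon under mild continuity and convexity conditions.

Common noise makes the flow a stochastic process, and this compactness is lost.
The usual remedies are to assume a short horizon, to impose a monotonicity or order structure, or to accept weak equilibria, in which the population also reacts to randomness that is not part of the model.

Neumann and Seifried \cite{NS} introduced a finite state model in which the common noise consists of shocks at random times.
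A shock relocates the agents and changes their dynamics and rewards, and its intensity may depend on the population.
They reduce the search for an equilibrium to a forward-backward system indexed by the past shock times.
Their existence theorem \cite[Theorems 3.11 and B.2]{NS} gives a unique solution if the coefficients are Lipschitz, the relocation does not depend on the population, there are at most $n<\infty$ shocks, and the horizon is small.
The horizon allowed by their condition tends to zero as $n\to\infty$.
For an unbounded number of shocks they construct approximate equilibria \cite[Theorem 4.2]{NS}.

We describe a relocation by a stochastic matrix, which may depend on the population, and show that its \emph{rank} decides whether existence on long horizons is guaranteed.
Coefficients are bounded and Borel measurable throughout.
Our results are the following.

First, suppose that the reduced-form coefficients are continuous (Assumption~\ref{ass:C}) and that the relocation matrices have rank at most two.
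Then an equilibrium exists for every finite horizon, every number of states and every $n\le\infty$ (Theorem~\ref{thm:main}(a)).
This is our main result.
It needs no smallness, monotonicity or additional randomness.
A deterministic relocation has rank at most two precisely when it sends the population to at most two states.

Second, we treat arbitrary rank.
For $n<\infty$ and continuous coefficients, existence can fail only if some continuation game has a continuum of equilibrium values (Theorem~\ref{thm:main}(b)).
For Lipschitz coefficients, the forward-backward system is uniquely solvable on a short horizon that is the same for all $n\le\infty$ (Theorem~\ref{thm:short}).
This contains the existence and uniqueness theorem of \cite{NS}.

Third, the bound two is optimal.
Every stochastic matrix of rank at least three is the relocation matrix of a one-shock game without equilibrium (Theorem~\ref{thm:sharp}).
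The coefficients of this game are Lipschitz in the distribution and, as \cite{NS} permits, only measurable in time.

Finally, the audits in the corruption model of \cite[Section 5]{NS} have rank two.
With a compact interval of effort levels, this model therefore has an equilibrium for all parameter values.
These include the values used in the numerical study of \cite{NS}, where the smallness condition fails.

The idea behind the main result is simple.
Between two shocks an equilibrium solves a deterministic forward-backward equation, whose input is the value the agents would obtain if the next shock came now.
This value must be chosen from a set that need not be convex, while a fixed point theorem only delivers a point of the convex hull.
We show that it suffices to take the hull of a \emph{connected} subset.
A stochastic matrix of rank two maps value vectors, taken modulo constants, into a line, and on a line connected sets are convex.

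\subsection{Related Literature}

Finite state mean field games without common noise are studied in \cite{GMS,CF}.
Even with two states they can have several equilibria \cite{CDFP}, so uniqueness is not to be expected in the setting of our main theorem.
Belak, Hoffmann and Seifried \cite{BHS} obtain existence and uniqueness results when the common noise takes finitely many values at finitely many deterministic dates.
Common jumps at Poisson times appear in Bertucci, Lasry and Lions \cite{BLL}, who analyse the master equation under monotonicity conditions.
Other forms of common noise on a finite state space are considered in \cite{BM,BCCD}.

For diffusions, Carmona, Delarue and Lacker \cite{CDL} construct weak equilibria.
Equilibria adapted to the common noise are known under monotonicity \cite{CDL}, under submodularity \cite{Dianetti}, and when the interaction is through the conditional law given the current value of the noise \cite{TW}.
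Cecchin, Fischer and Jin \cite{CFJ} use submodularity for games driven by a common Poisson clock, and Bo et al.\ \cite{BWWY} study mean field control with Poissonian common noise.
We know of no earlier existence result for the model of \cite{NS} on long horizons that dispenses with monotonicity and order assumptions.

Our proofs use several known ideas.
The recursion over sets of continuation values is that of Abreu, Pearce and Stacchetti \cite{APS}; see \cite{AM} for set-valued dynamic programming in mean field games.
In dynamic games these sets are commonly made convex by a public signal \cite{HRR}, which we do not have.
Components of fixed point sets that survive perturbation, and their detection by an index, are due to Kinoshita \cite{Kinoshita} and O'Neill \cite{ONeill}.
Placing the discontinuities of a selection transversally to all admissible trajectories is Bressan's method for differential inclusions \cite{Bressan}.
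What we add is a selection of connected sets that combines these ideas and is stable as $n\to\infty$, together with the rank criterion that follows from it.
The use of a function that is nowhere close to Lipschitz in our counterexample is borrowed from Levy and McLennan \cite{LM}.

Section~\ref{sec:model} describes the model.
Section~\ref{sec:system} derives the equilibrium system and states the existence theorems.
Section~\ref{sec:sharp} gives the counterexample, and Section~\ref{sec:corruption} treats the corruption model.
The existence theorems are proved in Appendices~\ref{app:main} and~\ref{app:short}.

\section{Mean Field Model}\label{sec:model}

Informally, the game runs as follows.
Suppose that $k$ shocks have occurred and that the population has distribution $m$.
An agent in state $i$ who uses action $a$ earns $\psi^i_k(t,m,a)$ per unit of time and moves to state $j$ at rate $Q^{ij}_k(t,m,a)$.
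The next shock arrives at rate $\lambda_{k+1}(t,m)$ and sends her to state $j$ with probability $P^{ij}_{k+1}(t,m)$.
At the horizon she receives $\Psi^i_k(m)$.
In equilibrium, the population distribution is the conditional law of an optimizing agent given the past shock times.

\subsection{Mathematical Setup}

Fix a horizon $T>0$, a maximal number of shocks $n\in\mathbb N\cup\{\infty\}$, a state space $\mathbb S=\{1,\dots,S\}$ with $S\ge2$, and a nonempty Borel action set $\mathbb A\subseteq\R^A$.
Let $\Delta$ be the simplex of distributions on $\mathbb S$, and let $m_0\in\Delta$ be the initial distribution.
Distributions are row vectors with the $\ell^1$-norm.
Values are column vectors with the maximum norm, and $\one=(1,\dots,1)^\top$.
Matrices carry the maximal absolute row sum.
All these norms are written $|\cdot|$.

The coefficients are Borel functions of $t\in[0,T]$, $m\in\Delta$ and $a\in\mathbb A$.
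For integers $0\le k\le n$ we are given an intensity matrix $Q_k(t,m,a)$ and rewards $\psi_k(t,m,a),\Psi_k(m)\in\R^S$.
For integers $1\le k\le n$ we are given a rate $\lambda_k(t,m)\ge0$ and a stochastic matrix $P_k(t,m)$.
We assume that one constant $B\ge1$ bounds $|Q_k|$, $|\psi_k|$, $|\Psi_k|$ and $\lambda_k$ for all $k$.
We put $P_0=I$ and, if $n<\infty$, $\lambda_{n+1}=0$ and $P_{n+1}=I$.

A \emph{history} is a finite sequence $u=(u_1,\dots,u_k)$ with $k\le n$ and $0\le u_1\le\dots\le u_k\le T$.
We write $Z(u)=k$ and $t_u=u_k$, with $t_\emptyset=0$ for the empty history.
Appending a time $t\ge t_u$ gives the history $u\oplus t$.
Set
\[
\TS=\{(t,u): u\text{ is a history and }t_u\le t\le T\}.
\]
A \emph{flow} is a Borel function $\mu:\TS\to\Delta$.

On the canonical space, $X_t$ is the agent's state, $U_t$ is the history of shocks up to time $t$, and $Z_t=Z(U_t)$.
A \emph{strategy} is an $\mathbb A$-valued process $\alpha$ that is predictable for the filtration of $(X,U)$.
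Given $\alpha$ and a flow $\mu$, let $\mathbb P^{\alpha,\mu}$ be the law under which $X_0\sim m_0$ and the following holds with $i=X_{t-}$, $k=Z_{t-}$ and $m=\mu(t,U_{t-})$.
A jump of $X$ to $j\ne i$ without a shock has intensity $Q_k^{ij}(t,m,\alpha_t)$.
A shock after which $X$ is in state $j$ has intensity $\lambda_{k+1}(t,m)P^{ij}_{k+1}(t,m)$.
The intensities are bounded, so this law exists and is unique \cite{Jacod}.
The agent's reward is
\[
W(\alpha,\mu)=\mathbb E^{\alpha,\mu}\Big[\int_0^T\psi^{X_t}_{Z_t}(t,\mu(t,U_t),\alpha_t)\de t+\Psi^{X_T}_{Z_T}(\mu(T,U_T))\Big].
\]

\begin{definition}
A \emph{mean field equilibrium} is a pair $(\alpha,\mu)$ such that $\alpha$ maximizes $W(\cdot,\mu)$ and, for every $t\in[0,T]$,
\[
\mathbb P^{\alpha,\mu}(X_t=\cdot\,|\,U_t)=\mu(t,U_t)\quad\text{almost surely.}
\]
\end{definition}

The model of \cite{NS} is the case where $\lambda_k>0$ and $P_k^{ij}(t,m)=\mathbb I_{\{J^i(t,m)=j\}}$ for a relocation map $J$.
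The rank of $P_k(t,m)$ is then the number of distinct states among $J^1(t,m),\dots,J^S(t,m)$.

\section{Optimization, Aggregation and Existence of Equilibria}\label{sec:system}

We first treat the agent's problem and the aggregate dynamics for a given flow.
These two steps follow \cite[Theorems 3.6 and 3.8]{NS}.
We include the short proofs because we allow random relocations and $n=\infty$.
We then couple the two steps and state the existence theorems.

\subsection{The Agent's Problem}

For $v\in\R^S$ define the Hamiltonian
\[
H^i_k(t,m,v)=\sup_{a\in\mathbb A}\big\{\psi_k^i(t,m,a)+(Q_k(t,m,a)v)^i\big\}.
\]

\begin{assumption}\label{ass:C}
The supremum is attained at a Borel function $h^i_k(t,m,v)$.
The reduced-form coefficients
\[
\hat Q^{ij}_k(t,m,v)=Q^{ij}_k(t,m,h^i_k(t,m,v)),\qquad
\hat\psi^i_k(t,m,v)=\psi^i_k(t,m,h^i_k(t,m,v))
\]
are continuous in $(m,v)$, and $\Psi_k$, $\lambda_k$ and $P_k$ are continuous in $m$.
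\end{assumption}

This assumption is in force from now on.
It holds, for example, if $\mathbb A$ is compact, all coefficients are continuous in $(m,a)$ and the maximizer is unique.

\begin{remark}\label{rem:shift}
Suppress $(k,t,m)$.
For $d\in\R^S$ and $\varepsilon>0$, the definition of $H$ gives, componentwise,
\[
\hat Q(v)d\le\varepsilon^{-1}\big(H(v+\varepsilon d)-H(v)\big)\le\hat Q(v+\varepsilon d)d .
\]
Hence $\hat Q$ is the derivative of $H=\hat\psi+\hat Qv$ in $v$.
Since $Q\one=0$, both $H$ and $\hat Q$ are unchanged when a multiple of $\one$ is added to $v$.
It also follows that $\hat Q$ and $\hat\psi$ are determined by $H$.
So nothing is gained by letting $h$ depend on the whole history, as it may in \cite{NS}.
\end{remark}

Put
\[
f_k(t,m,v,w)=H_k(t,m,v)+\lambda_{k+1}(t,m)\big(P_{k+1}(t,m)w-v\big).
\]
For a flow $\mu$, the dynamic programming equation for $v:\TS\to\R^S$ reads, with $k=Z(u)$,
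\begin{equation}\label{E1}\tag{E1}
v(t,u)=\Psi_k(\mu(T,u))+\int_t^T f_k\big(s,\mu(s,u),v(s,u),v(s,u\oplus s)\big)\de s .
\end{equation}
For $k=n$ the last argument of $f_k$ is irrelevant and is read as zero.

\begin{lemma}[verification]\label{lem:ver}
For every flow $\mu$, equation \eqref{E1} has a unique bounded Borel solution $v$.
The strategy
\[
\hat\alpha_t=h^{X_{t-}}_{Z_{t-}}\big(t,\mu(t,U_{t-}),v(t,U_{t-})\big)
\]
maximizes $W(\cdot,\mu)$.
If the maximizer in the Hamiltonian is always unique, then every optimal strategy $\alpha$ satisfies $\mathbb P^{\alpha,\mu}=\mathbb P^{\hat\alpha,\mu}$.
\end{lemma}

\begin{proof}
The function $f_k$ is $2B$-Lipschitz in $v$ and $B$-Lipschitz in $w$.
So the right-hand side of \eqref{E1} is a contraction on bounded Borel functions for the norm $\sup e^{-6B(T-t)}|v(t,u)|$.

For a strategy $\alpha$ let
\[
\gamma_t=H^i_k(t,m,y)-\psi^i_k(t,m,\alpha_t)-(Q_k(t,m,\alpha_t)y)^i\ge0,
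\]
where $i=X_{t-}$, $k=Z_{t-}$, $m=\mu(t,U_{t-})$ and $y=v(t,U_{t-})$.
By \eqref{E1}, the bounded process $v^{X_t}(t,U_t)$ has drift $-\psi^i_k(t,m,\alpha_t)-\gamma_t$ under $\mathbb P^{\alpha,\mu}$.
Therefore
\[
W(\alpha,\mu)=m_0v(0,\emptyset)-\mathbb E^{\alpha,\mu}\int_0^T\gamma_t\de t .
\]
Thus $\hat\alpha$ is optimal, and an optimal $\alpha$ has $\gamma=0$ almost everywhere for $\mathrm dt\otimes\mathbb P^{\alpha,\mu}$.
If maximizers are unique, $\mathbb P^{\alpha,\mu}$ then has the intensities that define $\mathbb P^{\hat\alpha,\mu}$, and the two laws agree.
\end{proof}

\subsection{Aggregation}

\begin{lemma}[aggregation]\label{lem:agg}
In the setting of Lemma~\ref{lem:ver} we have $\mathbb P^{\hat\alpha,\mu}(X_t=\cdot\,|\,U_t)=\pi(t,U_t)$, where $\pi$ solves the linear equations, with $k=Z(u)$,
\begin{gather*}
\partial_t\pi(t,u)=\pi(t,u)\hat Q_k(t,\mu(t,u),v(t,u)),\\
\pi(0,\emptyset)=m_0,\qquad \pi(t,u\oplus t)=\pi(t,u)P_{k+1}(t,\mu(t,u)).
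\end{gather*}
\end{lemma}

\begin{proof}
First draw $U$ with shock intensity $\lambda_{Z_{t-}+1}(t,\mu(t,U_{t-}))$.
Given the whole path of $U$, let $X$ be the Markov chain with initial law $m_0$ that has the above generators between shocks and the above transition matrices at shocks.
The shock intensity does not involve $X$, and the evolution of $X$ up to time $t$ involves only $U_t$.
Hence $(X,U)$ has the intensities that define $\mathbb P^{\hat\alpha,\mu}$.
The claim is Kolmogorov's forward equation for the conditional chain.
\end{proof}

\subsection{The Equilibrium System and Its Solvability}

\begin{definition}
A \emph{solution of the equilibrium system} is a flow $\mu$ together with a bounded Borel function $v:\TS\to\R^S$ that satisfy \eqref{E1} and, with $k=Z(u)$,
\begin{gather}
\mu(t,u)=\mu(t_u,u)+\int_{t_u}^t\mu(s,u)\hat Q_k(s,\mu(s,u),v(s,u))\de s,\label{E2}\tag{E2}\\
\mu(0,\emptyset)=m_0,\qquad \mu(t,u\oplus t)=\mu(t,u)P_{k+1}(t,\mu(t,u))\quad(k<n).\label{E3}\tag{E3}
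\end{gather}
\end{definition}

This is the system of \cite[Definition 3.9]{NS} in integrated form.
For a solution, the function $\pi$ of Lemma~\ref{lem:agg} equals $\mu$, so $(\hat\alpha,\mu)$ is a mean field equilibrium.

Let $V=\R^S/\R\one$ be the space of values modulo constants, with the quotient norm.
The \emph{continuation game} at $(k,t,p)$ starts at time $t$ from the distribution $p\in\Delta$ after $k$ shocks have occurred.
Its equilibrium system is \eqref{E1}--\eqref{E3} on $[t,T]$, with initial distribution $p$, at most $n-k$ shocks, and the indices of all coefficients raised by $k$.
We write $E_k(t,p)\subseteq V$ for the set of initial values $v(t,\emptyset)$ of its solutions.
A set is \emph{totally disconnected} if none of its connected subsets has more than one point; the empty set qualifies.

\begin{theorem}[existence on arbitrary horizons]\label{thm:main}
Let Assumption~\ref{ass:C} hold, and let $T>0$ and $m_0\in\Delta$ be arbitrary.
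The equilibrium system has a solution, and hence a mean field equilibrium exists, in each of the following cases.
\begin{itemize}
\item[(a)] $n\le\infty$, and $\rank P_k(t,m)\le2$ for all $1\le k\le n$ and all $(t,m)$.
\item[(b)] $n<\infty$, and $E_k(t,mP_k(t,m))$ is totally disconnected for all $1\le k\le n$ and all $(t,m)$ with $\rank P_k(t,m)\ge3$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
It is not constructive, and the equilibrium may depend on all past shock times.

\begin{corollary}
Under Assumption~\ref{ass:C}, a mean field equilibrium exists on every finite horizon in each of the following cases.
\begin{itemize}
\item[(i)] There are two states, and $n\le\infty$.
\item[(ii)] There is one shock, with any relocation matrix, and the deterministic forward-backward system of the game after the shock has at most countably many solutions for each initial time and distribution.
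\end{itemize}
\end{corollary}

\begin{proof}
Case (i) is contained in (a).
Case (ii) follows from (b), since countable subsets of $V$ are totally disconnected.
\end{proof}

For Lipschitz coefficients and a short horizon, no condition on the rank is needed.

\begin{assumption}\label{ass:L}
There is $L>0$ such that, for all $k$ and $t$, the functions $\hat Q_k$ and $\hat\psi_k$ are $L$-Lipschitz in $m$ and in $v$, and the functions $\Psi_k$, $\lambda_k$ and $P_k$ are $L$-Lipschitz in $m$.
\end{assumption}

\begin{theorem}[short horizon, uniformly in the number of shocks]\label{thm:short}
Let Assumptions~\ref{ass:C} and~\ref{ass:L} hold.
There is $T_0>0$, depending only on $B$ and $L$, such that the equilibrium system has exactly one solution whenever $T\le T_0$ and $n\le\infty$.
\end{theorem}

The proof, given in Appendix~\ref{app:short}, is a contraction argument as in \cite{NS}, carried out in a norm that discounts long histories.

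\section{Nonexistence for Relocations of Higher Rank}\label{sec:sharp}

We now show that the rank condition in Theorem~\ref{thm:main}(a) cannot be weakened.

\begin{theorem}\label{thm:sharp}
Let $P$ be a stochastic matrix with $\rank P\ge3$.
There is a game with $T=3$, $n=1$ and $P_1\equiv P$ that satisfies Assumptions~\ref{ass:C} and~\ref{ass:L} and has no mean field equilibrium.
There is also a game without equilibrium that satisfies both assumptions and has $T=3$, $n=1$, $S=3$, $\lambda_1\equiv1$ and a deterministic relocation that does not depend on $m$.
\end{theorem}

Thus a stochastic matrix $P$ has rank at most two if and only if every game with $P_k\equiv P$ that satisfies Assumption~\ref{ass:C} has an equilibrium.
The second game in the theorem meets all hypotheses of \cite[Theorem 3.11]{NS} except the smallness of $T$.

\begin{lemma}\label{lem:rho}
There is a Borel function $\varrho:[1,2]\to[0,1]$ that agrees with no Lipschitz function on a set of positive measure.
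\end{lemma}

\begin{proof}
Let $\varrho(t)=\sum_{j\ge1}3^{-j}d_{2j}(t)$, where $d_l(t)=\lfloor2^lt\rfloor\bmod2$, and let $A\subseteq[1,2]$ have positive measure.
By continuity of translations in $L^1$, for all large $j$ there is $t$ with $t,t\pm4^{-j}\in A$.
One of the points $t\pm4^{-j}$ differs from $t$ only in the binary digit $d_{2j}$.
So $A$ contains two points at distance $4^{-j}$ at which $\varrho$ differs by $3^{-j}$, and $\varrho$ is not Lipschitz on $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: the games.}
Let $m_0$ be the uniform distribution.
Since $\rank P\ge3$, there are row vectors $b_1,b_2$ with $b_i\one=0$ such that $b_1P$ and $b_2P$ are linearly independent.
Scale them so that $m_0+c_1b_1+c_2b_2\in\Delta$ whenever $|c_1|,|c_2|\le2$.
Choose column vectors $g_1,g_2$ with $b_iPg_j=\mathbb I_{\{i=j\}}$, and put
\[
\chi(r)=\max\{-1,\min\{r,1\}\},\qquad G(s)=s\,g_1+(1-|s|)\,g_2 .
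\]
Let $\mathbb A=[-1,1]$, $\psi^i_k=-a^2/2$ and $Q_k=\one q_k-I$, where the distributions $q_k$ are
\begin{align*}
q_0(t,m,a)&=m_0+e^{-t}\begin{cases}
a\,b_2,&t<1,\\
\big[a+\varrho(t)\,\chi\big(e^t(m-m_0)P(g_1+g_2)\big)\big](b_2-b_1),&1\le t\le2,\\
0,&t>2,\end{cases}\\
q_1(t,m,a)&=\big(m_0+\mathbb I_{\{t>2\}}e^{-t}a\,b_1\big)P .
\end{align*}
The terminal rewards are $\Psi_0=0$ and
\[
\Psi_1(m)=e^3\,G\Big(\chi\big(e^3(m-m_0P)(g_1+2g_2)\big)\Big).
\]
In the first game, $P_1\equiv P$ and $\lambda_1=\mathbb I_{[1,2]}(t)$.
In the second game, $S=3$, $P=I$ and $\lambda_1\equiv1$; here $P_1=I$ on $[1,2]$, and at other times the shock sends everyone to state $1$.

In both games $q_k$ is affine in $a$.
If $\beta$ is the coefficient of $a$, the unique maximizer in the Hamiltonian is $\chi(\beta v)$ in every state.
So Assumptions~\ref{ass:C} and~\ref{ass:L} hold.
Moreover $H_k(t,m,v)=-v$ modulo constants, and the equation of Lemma~\ref{lem:agg} reads $\partial_t\pi=q_k-\pi$.

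Suppose that $(\alpha,\mu)$ is an equilibrium, and let $v$ and $\pi$ be as in Lemmas~\ref{lem:ver} and~\ref{lem:agg}.
Then $\pi(t,U_t)=\mu(t,U_t)$ almost surely for each $t$.
With positive probability there is no shock, and the shock time has a positive density on $[1,2]$.
Hence $\pi(\cdot,\emptyset)=\mu(\cdot,\emptyset)$, and $\pi(3,\tau)=\mu(3,\tau)$ for almost every $\tau\in[1,2]$, where $\tau$ also denotes the history $(\tau)$.
Put
\[
\xi(t)=e^t(\mu(t,\emptyset)-m_0),\qquad \sigma(t)=\xi(t)P(g_1+2g_2).
\]
All identities for $v$ below are modulo constants.

\emph{Step 2: after the shock.}
For $\tau\in[1,2]$ let $s(\tau)=\chi\big(e^3(\mu(3,\tau)-m_0P)(g_1+2g_2)\big)$.
Equation \eqref{E1} gives $v(t,\tau)=e^tG(s(\tau))$.
The optimal action on $(2,3]$ is therefore $s(\tau)$, and
\[
e^3(\pi(3,\tau)-m_0P)=\xi(\tau)P+s(\tau)\,b_1P .
\]
It follows that $s=\chi(\sigma+s)$ almost everywhere on $[1,2]$, that is,
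\begin{equation}\label{eq:sign}
s(\tau)=\operatorname{sgn}\sigma(\tau)\quad\text{for almost every }\tau\in[1,2]\text{ with }\sigma(\tau)\ne0 .
\end{equation}

\emph{Step 3: before the shock.}
Outside $[1,2]$, the function $v(\cdot,\emptyset)$ satisfies $\partial_tv=v$ in the first game and $\partial_tv=2v$ in the second.
On $[1,2]$ it satisfies $\partial_tv=2v-e^tPG(s(t))$.
Hence $v(2,\emptyset)=0$,
\[
v(t,\emptyset)=e^{2t}\int_t^2e^{-r}PG(s(r))\de r\quad(1\le t\le2),
\]
and on $[0,1]$ the vector $v(t,\emptyset)$ is a positive multiple of $v(1,\emptyset)$.
The action on $[0,1)$ thus has the sign of $\int_1^2e^{-r}(1-|s(r)|)\de r\ge0$.
Consequently $\xi(1)=\delta b_2$ with $\delta\in[0,1]$, and
\begin{equation}\label{eq:delta}
\delta=0\quad\Longleftrightarrow\quad|s|=1\text{ almost everywhere on }[1,2].
\end{equation}
On $[1,2]$ the action is $\chi(e^t\theta(t))$, where
\[
\theta(t)=\int_t^2e^{-r}\big(1-|s(r)|-s(r)\big)\de r .
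\]
There $\dot\xi$ is a multiple of $b_2-b_1$, so $\xi P(g_1+g_2)$ stays equal to $\delta$.
Since $(b_2-b_1)P(g_1+2g_2)=1$, we obtain
\begin{equation}\label{eq:sigma}
\dot\sigma(t)=\chi(e^t\theta(t))+\delta\varrho(t)\quad\text{a.e.\ on }[1,2],\qquad\sigma(1)=2\delta .
\end{equation}

\emph{Step 4: contradiction.}
Suppose that $\delta>0$.
By \eqref{eq:sign} and \eqref{eq:delta}, the set $\{t\in[1,2]:\sigma(t)=0\}$ has positive measure, and $\dot\sigma=0$ almost everywhere on it.
By \eqref{eq:sigma}, $\varrho$ agrees almost everywhere on this set with the Lipschitz function $-\chi(e^t\theta(t))/\delta$.
This contradicts Lemma~\ref{lem:rho}.

Suppose that $\delta=0$.
Then $|s|=1$ and $\dot\theta=e^{-t}s$ almost everywhere.
Since $\sigma(1)=0$ and $\theta(2)=0$, equations \eqref{eq:sign} and \eqref{eq:sigma} give
\[
0=\int_1^2\frac{\mathrm d}{\mathrm dt}(\sigma\theta)\de t=\int_1^2\big(\theta\,\chi(e^t\theta)+e^{-t}|\sigma|\big)\de t .
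\]
Both terms of the last integrand are nonnegative, so $\theta\equiv0$.
Then $s=0$ almost everywhere, which contradicts $|s|=1$.
\end{proof}

\section{Application: Corruption with Random Audits}\label{sec:corruption}

In \cite[Section 5]{NS}, random audits are added to the corruption model of Kolokoltsov and Malafeyev \cite{KM}.
An agent is corrupt ($C$), honest ($H$) or penalized ($R$).
With effort $a\in[0,\bar a]$, where $\bar a<\infty$, her transition rates are
\[
Q^{CH}=a,\qquad Q^{HC}=a+q_{\rm inf}m^C,\qquad Q^{CR}=q_{\rm soc}(m^H+m^R),\qquad Q^{RH}=q_{\rm rec},
\]
with nonnegative constants $q_{\rm inf},q_{\rm soc},q_{\rm rec}$.
She earns $r^i$ in state $i$ and pays $a^2/2$ in states $C$ and $H$, and there is no terminal reward.
Audits occur at rate $\lambda$.
They move all corrupt agents to $R$ and leave the others in place.

\begin{corollary}
This game has a mean field equilibrium for all parameter values, all $T>0$, all initial distributions and all $n\le\infty$.
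\end{corollary}

\begin{proof}
The optimal efforts in states $C$ and $H$ are the projections of $v^H-v^C$ and $v^C-v^H$ onto $[0,\bar a]$, and in state $R$ we take $a=0$.
So Assumption~\ref{ass:C} holds.
An audit sends every agent to $H$ or $R$, so its matrix has rank two.
Theorem~\ref{thm:main}(a) applies.
\end{proof}

The numerical study in \cite{NS} uses $T=2$, $q_{\rm inf}=5$ and $r^C=10$.
For these values every factor of the product that \cite[Theorem B.2]{NS} requires to be less than one is at least one, so that theorem does not apply.

The same proof covers imperfect audits, in which an agent in state $i$ is convicted with a probability that depends continuously on $m$ and is otherwise honest afterwards.
It does not cover audits that some corrupt agents survive unchanged, since these have rank three.

\appendix

\section{Proof of the Existence Theorem for Arbitrary Horizons}\label{app:main}

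We work with values modulo constants until the last step.
By Remark~\ref{rem:shift}, $\hat Q_k$ is well defined for $v\in V$, and $H_k$, $\Psi_k$ and $f_k$ induce $V$-valued maps, which we denote by the same symbols.
Every stochastic matrix acts on $V$ with norm at most one.
Put
\[
R(t)=Be^{4B(T-t)}.
\]
Both in $\R^S$ and in $V$ we have $|f_k(t,m,y,w)|\le B(1+2|y|+|w|)$.
Hence
\begin{equation}\label{eq:R}
|f_k(t,m,y,w)|\le4BR(t)\quad\text{if }|y|,|w|\le R(t),\qquad B+\int_t^T4BR(r)\de r=R(t).
\end{equation}

We use two standard tools.

\medskip\noindent\emph{Borel selection} (Arsenin--Kunugui, \cite[Theorem 18.18]{Kechris}).
Let $Y$ be a standard Borel space, $Y'$ a Polish space, and $A\subseteq Y\times Y'$ a Borel set with compact sections $A_y$.
Then $\{y:A_y\ne\emptyset\}$ is Borel, and on this set there is a Borel map with values in $A_y$.

\medskip\noindent\emph{Fixed point index.}
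Let $\mathcal Y$ be a nonempty compact convex subset of a Banach space.
Let $\Phi$ be a set-valued map from $\mathcal Y$ to itself with closed graph and nonempty convex values.
To every relatively open $O\subseteq\mathcal Y$ whose relative boundary contains no fixed point of $\Phi$ one assigns an integer $\ind(\Phi,O)$ with the following properties.
\begin{itemize}
\item[(I1)] $\ind(\Phi,\mathcal Y)=1$.
\item[(I2)] If $O_1,\dots,O_q$ are disjoint open subsets of $O$ that together contain all fixed points in $O$, then $\ind(\Phi,O)=\sum_i\ind(\Phi,O_i)$. The empty sum is zero.
\item[(I3)] If $(\Phi_\theta)_{\theta\in[0,1]}$ is a family of such maps with jointly closed graph, and none has a fixed point on the boundary of $O$, then $\ind(\Phi_\theta,O)$ does not depend on $\theta$.
\end{itemize}
This index is the Leray--Schauder degree for convex-valued maps \cite{CL,Ma,PF}, applied to the identity minus $\Phi\circ r$, where $r$ is a retraction of the Banach space onto $\mathcal Y$.

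\subsection{Cells and Towers}

Let $\mathcal Z=[0,T]\times\Delta$.
The map $t\mapsto P_k(t,\cdot)$ is Borel with values in the separable space $C(\Delta;\R^{S\times S})$.
We can therefore choose countable Borel partitions $\mathcal T_0,\mathcal T_1,\dots$ of $[0,T]$, each refining the previous one, such that any $t,t'$ in the same element of $\mathcal T_j$ satisfy
\[
\lfloor2^jt\rfloor=\lfloor2^jt'\rfloor,\qquad\sup_m|P_k(t,m)-P_k(t',m)|\le2^{-j}\quad\text{for }k\le\min\{j,n\}.
\]
Two points $(t,m),(t',m')\in\mathcal Z$ lie in the same \emph{$j$-cell} if $t$ and $t'$ lie in the same element of $\mathcal T_j$ and
\[
\lfloor2^j(m^i+2Bt)\rfloor=\lfloor2^j(m'^i+2Bt')\rfloor\quad\text{for all }i\in\mathbb S .
\]
The $j$-cells form a countable Borel partition of $\mathcal Z$, and every $(j+1)$-cell is contained in a $j$-cell.
Let $D_j(t,m)$ be the $j$-cell of $(t,m)$.
For a cell $D$ define the compact convex set
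\[
\Lambda_k(D)=\overline{\conv}\,\{(t',m'P_k(t',m')):(t',m')\in D\}\subseteq\mathcal Z .
\]
It contains the starting points of all continuation games reached by a $k$-th shock in $D$.

\begin{lemma}\label{lem:cells}
\begin{itemize}
\item[(i)] For every $k$ and $(t,m)$, the sets $\Lambda_k(D_j(t,m))$ decrease in $j$, contain $(t,mP_k(t,m))$, and have diameters tending to zero.
\item[(ii)] Let $x:[0,T]\to\Delta$ be $B$-Lipschitz, and let $x_l:[0,T]\to\Delta$ converge pointwise to $x$.
For all but countably many $r$, and for every $j$, we have $(r,x_l(r))\in D_j(r,x(r))$ for all large $l$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $(t',m')\in D_j(t,m)$ and $j\ge k$, then $|t'-t|\le2^{-j}$, $|m'-m|\le S(1+2B)2^{-j}$ and
\[
|m'P_k(t',m')-mP_k(t,m)|\le2^{-j}+|m'P_k(t,m')-mP_k(t,m)| .
\]
The claim follows from the continuity of $P_k(t,\cdot)$.

(ii) Each function $r\mapsto x^i(r)+2Br$ is strictly increasing, so it takes dyadic rational values at only countably many times.
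At any other time $r$, the cell $D_j(r,x(r))$ contains $(r,m)$ for all $m\in\Delta$ close to $x(r)$.
\end{proof}

Identify $V$ with $\R^{S-1}$ by choosing representatives whose last coordinate is zero.
A \emph{$j$-cube} is a closed dyadic cube of side $2^{-j}$ in $V$.

\begin{definition}
A \emph{tower} is a sequence $K=(K_j)_{j\ge0}$ of maps from $\mathcal Z$ to subsets of $V$ such that
\begin{itemize}
\item[(T1)] $K_j$ is constant on every $j$-cell, and $K_{j+1}(t,m)\subseteq K_j(t,m)$;
\item[(T2)] $K_j(t,m)$ is a nonempty connected union of $j$-cubes, each of which contains a point of norm at most $R(2^{-j}\lfloor2^jt\rfloor)$.
\end{itemize}
Its \emph{core} is $K_\infty(t,m)=\bigcap_jK_j(t,m)$.
We write $K^{(l)}\to K$ if, for every $j$ and on every $j$-cell, $K^{(l)}_j=K_j$ for all large $l$.
\end{definition}

As a decreasing intersection of nonempty compact connected sets, $K_\infty(t,m)$ is nonempty, compact and connected.
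Its points have norm at most $R(t)$, and the graph of $K_\infty$ is Borel.
The \emph{trivial tower}, in which $K_j$ is the union of the $j$-cubes containing $0$, has core $\{0\}$.

There are countably many cells, and (T2) leaves finitely many choices on each.
By a diagonal argument, \emph{every sequence of towers has a subsequence that converges to a tower.}

\subsection{The Equations between Two Shocks}

Let $\mathcal Y$ be the set of pairs $(x,y)$ in which $x:[0,T]\to\Delta$ is $B$-Lipschitz and $y:[0,T]\to V$ is $4BR(0)$-Lipschitz with $|y(s)|\le R(s)$ for all $s$.
It is a compact convex subset of $C([0,T];\R^S\times V)$.

Fix $k$, a tower $K$ and a starting point $z=(t,p)\in\mathcal Z$.
For $(x,y)\in\mathcal Y$, let $\Phi^{k,K}_z(x,y)$ be the set of pairs $(\tilde x,\tilde y)$ such that, for all $s\in[0,T]$,
\begin{align}
\tilde x(s)&=p+\int_t^{s\vee t}\tilde x(r)\hat Q_k(r,x(r),y(r))\de r,\label{eq:x}\\
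\tilde y(s)&=\Psi_k(x(T))+\int_{s\vee t}^Tf_k(r,x(r),y(r),w(r))\de r\label{eq:y}
\end{align}
for some Borel function $w:[0,T]\to V$ with
\begin{equation}\label{eq:w}
w(r)\in\conv K_\infty(r,x(r))\quad\text{for almost every }r .
\end{equation}
A fixed point describes play from time $t$ until the next shock, with continuation values taken from the convex hull of the core.
Fixed points are constant on $[0,t]$.
Their initial values form the set
\[
F^{k,K}(z)=\{y(0):(x,y)\in\Phi_z^{k,K}(x,y)\},
\]
whose points have norm at most $R(t)$.

\begin{lemma}\label{lem:closed}
The set $\Phi_z^{k,K}(x,y)$ is a nonempty convex subset of $\mathcal Y$.
Suppose that $K^{(l)}\to K$, $z_l\to z$, $(x_l,y_l)\to(x,y)$ and $(\tilde x_l,\tilde y_l)\to(\tilde x,\tilde y)$, where $(\tilde x_l,\tilde y_l)\in\Phi^{k,K^{(l)}}_{z_l}(x_l,y_l)$.
Then $(\tilde x,\tilde y)\in\Phi^{k,K}_z(x,y)$.
\end{lemma}

\begin{proof}
The linear equation \eqref{eq:x} has a unique solution.
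It stays in $\Delta$ and is $B$-Lipschitz because $\hat Q_k$ is an intensity matrix of norm at most $B$.
A function $w$ satisfying \eqref{eq:w} exists by Borel selection.
The set of such $w$ is convex, and $\tilde y$ is affine in $w$.
By \eqref{eq:R}, $(\tilde x,\tilde y)\in\mathcal Y$.

For the second claim, write $z_l=(t_l,p_l)$ and let $w_l$ be the function associated with $\tilde y_l$.
Along a subsequence, $w_l\to w$ weakly in $L^2$.
By dominated convergence, the matrices $\mathbb I_{\{r>t_l\}}(\lambda_{k+1}P_{k+1})(r,x_l(r))$ that multiply $w_l(r)$ converge strongly in $L^2$.
All other terms converge by dominated convergence as well.
So \eqref{eq:x} and \eqref{eq:y} hold in the limit.

It remains to check \eqref{eq:w}.
Fix $j$.
By Lemma~\ref{lem:cells}(ii) and the convergence of the towers, for almost every $r$ we have
\[
w_l(r)\in\conv K^{(l)}_j(r,x_l(r))=\conv K_j(r,x(r))\quad\text{for all large }l .
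\]
By Mazur's lemma, convex combinations of tails of $(w_l)$ converge to $w$ almost everywhere.
Hence $w(r)\in\conv K_j(r,x(r))$ for almost every $r$ and all $j$.
For decreasing compact sets in finite dimension, Carath\'eodory's theorem gives $\bigcap_j\conv K_j=\conv\bigcap_jK_j$.
This proves \eqref{eq:w}.
\end{proof}

\subsection{Selection of Connected Sets of Values}

The next lemma is the backward induction step.

\begin{lemma}\label{lem:step}
For every $k$ and every tower $K$ there is a tower $K'$ with the following property.
For every $j$ and $(t,m)$, each $j$-cube of $K'_j(t,m)$ meets $F^{k,K}(z)$ for some $z\in\Lambda_k(D_j(t,m))$.
\end{lemma}

\begin{proof}
We drop $k$ and $K$ from the notation.
For a $j$-cell $D$, let $N_j(D)$ be the union of all $j$-cubes that meet $\bigcup_{z\in\Lambda(D)}F(z)$.
This is a finite union, so it has finitely many connected components.
For a component $A$ put
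\[
O(A)=\{(x,y)\in\mathcal Y:y(0)\in\inte A\}.
\]

Let $(x,y)$ be a fixed point of $\Phi_z$ with $z\in\Lambda(D)$.
All $j$-cubes containing $y(0)$ belong to $N_j(D)$, and their union is a connected neighbourhood of $y(0)$.
So $y(0)$ is interior to one component and lies in no other.
Thus the disjoint open sets $O(A)$ contain all fixed points of $\Phi_z$, and none lies on their boundaries.

The set $\Lambda(D)$ is convex.
By Lemma~\ref{lem:closed} and (I3), the integer
\[
\iota_j(D,A)=\ind(\Phi_z,O(A))
\]
does not depend on $z\in\Lambda(D)$.
By (I1) and (I2), $\sum_A\iota_j(D,A)=1$.

Now let $D'\subseteq D$ be a $(j+1)$-cell.
Then $\Lambda(D')\subseteq\Lambda(D)$, and hence $N_{j+1}(D')\subseteq N_j(D)$.
So each component $A'$ of $N_{j+1}(D')$ lies in exactly one component of $N_j(D)$.
For $z\in\Lambda(D')$, the fixed points of $\Phi_z$ in $O(A)$ are contained in the disjoint open subsets $O(A')$ with $A'\subseteq A$.
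By (I2),
\begin{equation}\label{eq:add}
\iota_j(D,A)=\sum_{A'\subseteq A}\iota_{j+1}(D',A').
\end{equation}

On each $0$-cell $D$, let $K_0'$ be a component of $N_0(D)$ with nonzero index.
Suppose that $K'_j$ equals a component $A$ of nonzero index on the $j$-cell $D$.
On each $(j+1)$-cell $D'\subseteq D$, equation \eqref{eq:add} provides a component $A'\subseteq A$ of nonzero index, and we take it as the value of $K'_{j+1}$.

Property (T1) and the property in the statement hold by construction.
Every point of $\Lambda(D_j(t,m))$ has time coordinate at least $2^{-j}\lfloor2^jt\rfloor$, and $R$ is decreasing.
This gives (T2).
\end{proof}

The following proposition holds for relocation matrices of any rank.

\begin{proposition}\label{prop:structure}
There are towers $K^k$ for all integers $0\le k\le n+1$, with $K^{n+1}$ trivial if $n<\infty$, whose cores $C^k=K^k_\infty$ satisfy
\[
C^k(t,m)\subseteq F^{k,K^{k+1}}\big(t,mP_k(t,m)\big)\quad\text{for all }k\le n\text{ and }(t,m)\in\mathcal Z .
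\]
\end{proposition}

\begin{proof}
For an integer $N\le n$, let $K^{N+1,N}$ be the trivial tower.
For $k=N,\dots,0$, obtain $K^{k,N}$ from $K^{k+1,N}$ by Lemma~\ref{lem:step}.
If $n<\infty$, put $N_l=n$ for all $l$ and $K^k=K^{k,n}$.
If $n=\infty$, use a diagonal argument to choose $N_l\to\infty$ such that $K^{k,N_l}$ converges to a tower $K^k$ for every $k$.
In both cases $K^{k,N_l}\to K^k$.

Let $\eta\in C^k(t,m)$.
For each $j$ choose $l_j\ge j$ so large that $N=N_{l_j}$ satisfies $N\ge k$ and $K_j^{k,N}(t,m)=K^k_j(t,m)$.
By Lemma~\ref{lem:step}, there are $z_j\in\Lambda_k(D_j(t,m))$ and a fixed point $(x_j,y_j)$ of $\Phi_{z_j}^{k,K^{k+1,N}}$ such that $y_j(0)$ and $\eta$ lie in a common $j$-cube.

Then $y_j(0)\to\eta$, and $z_j\to z=(t,mP_k(t,m))$ by Lemma~\ref{lem:cells}(i).
A subsequence of $(x_j,y_j)$ converges in $\mathcal Y$.
By Lemma~\ref{lem:closed}, its limit $(x,y)$ is a fixed point of $\Phi_z^{k,K^{k+1}}$, and $y(0)=\eta$.
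\end{proof}

\subsection{Construction of the Equilibrium}

Fix towers as in Proposition~\ref{prop:structure}.
The convex hull in \eqref{eq:w} can be removed whenever relocation makes the cores convex.

\begin{lemma}\label{lem:glue}
Let $0\le k_0\le n$.
Suppose that $P_k(t,m)C^k(t,m)$ is a convex subset of $V$ for all $k_0<k\le n$ and all $(t,m)$.
Then
\[
C^{k_0}(t,m)\subseteq E_{k_0}\big(t,mP_{k_0}(t,m)\big)\quad\text{for all }(t,m).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two Borel selections.}
Let $k_0\le k\le n$.
By Lemma~\ref{lem:closed}, the set
\[
\mathcal F_k=\{(z,x,y)\in\mathcal Z\times\mathcal Y:(x,y)\in\Phi^{k,K^{k+1}}_z(x,y)\}
\]
is compact.
By Proposition~\ref{prop:structure} and Borel selection, there is a Borel map $\zeta_k$ on the graph of $C^k$ such that $(x,y)=\zeta_k(t,m,\eta)$ satisfies
\[
\big((t,mP_k(t,m)),x,y\big)\in\mathcal F_k,\qquad y(t)=\eta .
\]

For $(x,y)\in\mathcal Y$ and $s\in[0,T]$, let $\dot y(s)$ be the derivative of $y$ where it exists and zero elsewhere.
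This is a Borel function of $(y,s)$.
The sets
\[
\big\{w\in C^{k+1}(s,x(s)):-\dot y(s)=f_k(s,x(s),y(s),w)\big\}
\]
are compact and have a Borel graph in $(x,y,s)$.
Let $\omega_k(x,y,s)$ be a Borel selection from them where they are nonempty, and from $C^{k+1}(s,x(s))$ elsewhere.

If $((t,p),x,y)\in\mathcal F_k$, these sets are nonempty for almost every $s\in[t,T]$.
Indeed, by \eqref{eq:y} and \eqref{eq:w} the equation holds with some $w\in\conv C^{k+1}(s,x(s))$.
The function $f_k$ depends on $w$ only through $P_{k+1}w$.
By hypothesis, or trivially if $k=n$, we have $P_{k+1}\conv C^{k+1}=P_{k+1}C^{k+1}$ at $(s,x(s))$.

\emph{Step 2: recursion over histories.}
Let $\eta\in C^{k_0}(t,m)$.
For the histories $u$ of the continuation game, with $t_\emptyset=t$ and $k=k_0+Z(u)$, define
\[
(x_\emptyset,y_\emptyset)=\zeta_{k_0}(t,m,\eta),\qquad
(x_{u\oplus s},y_{u\oplus s})=\zeta_{k+1}\big(s,x_u(s),\omega_k(x_u,y_u,s)\big)\quad(k<n).
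\]
The functions $\mu(s,u)=x_u(s)$ and $y(s,u)=y_u(s)$ are bounded and Borel.
They satisfy $\mu(t,\emptyset)=mP_{k_0}(t,m)$, $y(t,\emptyset)=\eta$ and
\[
\mu(s,u\oplus s)=\mu(s,u)P_{k+1}(s,\mu(s,u)),\qquad y(s,u\oplus s)=\omega_k(x_u,y_u,s).
\]
By Step 1, $(\mu,y)$ solves \eqref{E2} and \eqref{E3} for the continuation game, and it solves \eqref{E1} in $V$.

\emph{Step 3: restoring the constants.}
Let $\bar v(s,u)\in\R^S$ be the representative of $y(s,u)$ with last coordinate zero.
Let $g(s,u)$ be the last coordinate of $f_k(s,\mu(s,u),\bar v(s,u),\bar v(s,u\oplus s))\in\R^S$.
The scalar equation
\[
c(s,u)=\Psi_k^S(\mu(T,u))+\int_s^T\Big(g(r,u)+\lambda_{k+1}(r,\mu(r,u))\big(c(r,u\oplus r)-c(r,u)\big)\Big)\de r
\]
has a bounded Borel solution, by the contraction argument in the proof of Lemma~\ref{lem:ver}.
In $\R^S$ we have
\[
f_k(r,m,v+c\one,w+c'\one)=f_k(r,m,v,w)+\lambda_{k+1}(r,m)(c'-c)\one .
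\]
Hence $v=\bar v+c\one$ solves \eqref{E1} in $\R^S$.
By Remark~\ref{rem:shift}, \eqref{E2} is unaffected.
So $(\mu,v)$ solves the system of the continuation game, and $v(t,\emptyset)$ represents $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The range of a stochastic matrix contains $\one$.
So if $\rank P_k(t,m)\le2$, the induced map on $V$ has rank at most one.
Then $P_k(t,m)C^k(t,m)$ is a connected subset of a line, and hence convex.

In case (a) this holds for all $1\le k\le n$ and all $(t,m)$.

In case (b) we prove that $P_kC^k$ is convex everywhere by backward induction on $k=n,\dots,1$.
Suppose this is known for all larger indices up to $n$.
Lemma~\ref{lem:glue} gives $C^k(t,m)\subseteq E_k(t,mP_k(t,m))$.
If $\rank P_k(t,m)\ge3$, the latter set is totally disconnected, so the connected set $C^k(t,m)$ is a single point.
If $\rank P_k(t,m)\le2$, the first paragraph applies.
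This completes the induction.

In both cases Lemma~\ref{lem:glue} applies with $k_0=0$.
Since $P_0=I$, it gives $\emptyset\ne C^0(0,m_0)\subseteq E_0(0,m_0)$.
So the equilibrium system has a solution.
\end{proof}

\section{Proof of the Short Horizon Theorem}\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Assume $T\le1/(4B)$, so that $R\le3B$.
Let $\mathcal V$ be the set of Borel functions $v:\TS\to\R^S$ with $|v(t,u)|\le R(t)$.
It is complete for the metric induced by
\[
\|v\|=\sup_{(t,u)\in\TS}(1+L)^{-Z(u)}|v(t,u)| .
\]
Every bounded Borel solution of \eqref{E1} lies in $\mathcal V$.
Indeed, $\phi(t)=1\vee\sup\{|v(s,u)|:(s,u)\in\TS,\ s\ge t\}$ satisfies $\phi(t)\le B+4B\int_t^T\phi(r)\de r$, and Gronwall's inequality gives $\phi\le R$.

For $v\in\mathcal V$, equations \eqref{E2} and \eqref{E3} determine a unique flow $\mu[v]$, by induction on the length of the history.
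To solve \eqref{E2}, iterate the linear equation $\dot x_{l+1}=x_{l+1}\hat Q_k(s,x_l,v(s,u))$.
The iterates stay in $\Delta$, are Borel in $u$, and converge by Assumption~\ref{ass:L}.

Let $\Gamma v$ be the right-hand side of \eqref{E1} with $\mu=\mu[v]$.
By \eqref{eq:R}, $\Gamma$ maps $\mathcal V$ into itself.
Its fixed points correspond exactly to the solutions of the equilibrium system.

Let $v,v'\in\mathcal V$, put $\delta=\|v-v'\|$, and define
\[
d(t,u)=(1+L)^{-Z(u)}\big|\mu[v](t,u)-\mu[v'](t,u)\big| .
\]
Since $|mP_k(t,m)-m'P_k(t,m')|\le(1+L)|m-m'|$, we have $d(t,u\oplus t)\le d(t,u)$.
Between shocks, \eqref{E2} gives $\partial_td\le(B+L)d+L\delta$.
Also $d(0,\emptyset)=0$.
Gronwall's inequality along the history $u$ therefore yields
\[
d(t,u)\le LTe^{(B+L)T}\delta\quad\text{for all }(t,u)\in\TS .
\]

For $|v|,|w|\le3B$, the function $f_k$ is Lipschitz in each of $m$, $v$ and $w$ with a constant $L'$ that depends only on $B$ and $L$.
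The history $u\oplus s$ is longer than $u$ by one, which costs a factor $1+L$.
Hence
\[
\|\Gamma v-\Gamma v'\|\le\Big[(L+L'T)\,LTe^{(B+L)T}+(2+L)L'T\Big]\delta .
\]
The bracket depends only on $B$, $L$ and $T$, and it tends to zero as $T\to0$.
Choose $T_0\le1/(4B)$ so that it is less than one for $T\le T_0$, and apply Banach's fixed point theorem.
\end{proof}

\end{document}
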